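# Embedding Dimension of Contrastive Learning and k-Nearest Neighbors in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev bounded the dimension needed to represent distance comparisons in $\ell_p$. For finite $p$, they proved that $O(k^{10}\log^{10}n)$ dimensions preserve the ordered $k$-nearest neighbors of $n$ points. We remove all assumptions on the norm. In **every** real normed space:

- Dimension $O(k^7\log^2(2k)\log n)$ suffices to preserve the $k$ nearest neighbors of each point, together with their order. The factor $\log n$ is necessary in every norm.
- Dimension $O(r^7\log^2(2r)\log n)$ suffices to satisfy any non-contradictory comparisons whose constraint graph has arboricity $r$. All unconstrained pairs can be kept farther apart than all constrained pairs.

The proof uses an entropy argument to find a convex body adapted to the norm, and then places the points in this body at random.

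## 1 Introduction

To represent data by vectors, one chooses a dimension and a way of measuring distance. Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev [ACFY24] showed that sparse comparison data needs few dimensions when distance is measured in $\ell_p$. Their constructions rely on inner products or on concatenating blocks of coordinates, and a general norm offers neither. We consider their two settings when the target is a prescribed, arbitrary normed space $X$.

**Contrastive Learning** The input is a set $V$ of $n$ items and $m$ samples $(x,y^+,z^-)$. A map $F\colon V\to X$ is *consistent* with the samples if each satisfies $\|F(x)-F(y)\|<\|F(x)-F(z)\|$. The samples are *non-contradictory* if some linear order on unordered pairs of items agrees with all of them.

**k-NNs** The input is a symmetric distance function $\delta$ on $V$, with no ties among the distances from any one item. A map $F$ *preserves the $k$-NN* if every item has the same $k$ closest items, in the same strict order, under $F$ as under $\delta$.

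*Does dimension polynomial in the sparsity of the data and in $\log n$ suffice, regardless of the norm?*

### 1.1 Our Results and Techniques

The answer is yes. Throughout, $n\ge2$, logarithms are natural, and $C$ is an absolute constant.

**Theorem 1 ($k$-NN in any norm).** *Let $X$ be a normed space with $\dim X\ge Ck^7\log^2(2k)\log n$. For every distance function on $n$ items, some map into $X$ preserves the $k$-NN.*

This extends Theorem 5 of [ACFY24] from $\ell_p$ to all norms and lowers its bound. Every norm needs dimension at least $\log_3(n-1)$ on some input (Appendix B). Thus, for fixed $k$, the answer is $\Theta(\log n)$, with constants independent of the norm.

Following [ACFY24], the *constraint graph* of a set of samples has edges $\{x,y\}$ and $\{x,z\}$ for each sample $(x,y^+,z^-)$. For $k$-NN data, it joins each item to its $k$ nearest neighbors. Its *arboricity* is the least number of forests covering its edges.

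**Theorem 2 (Contrastive learning in any norm).** *Consider $m$ non-contradictory samples on $n$ items whose constraint graph has arboricity $r$. They have a consistent embedding into every normed space of dimension at least $Cr^7\log^2(2r)\log n$. In particular, dimension $\tilde O(m^{7/2})$ always suffices.*

Table 1: Upper bounds on the dimension

| Setting | $\ell_p$, $p<\infty$ [ACFY24] | Every norm |
|---|---|---|
| $k$-NN and their order | $O(k^{10}\log^{10}n)$ | $O(k^7\log^2(2k)\log n)$ |
| Comparisons of arboricity $r$ | $O(r^2\log^3n)$, and $4r$ in $\ell_2$ | $O(r^7\log^2(2r)\log n)$ |

Constructions tailored to $\ell_p$ have better exponents in $r$ and $m$, and a footnote in [ACFY24] announces $\tilde O(k^3)$ for $k$-NN in $\ell_p$. We do not improve those exponents. Our contribution is a bound for all norms that is polynomial in the sparsity and only logarithmic in $n$.

**Our Techniques** We use the following facts about arboricity.

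**Fact 3** ([ACFY24, Fact 7, Lemmas 27 and 28]). *A graph of arboricity at most $r$ is $2r$-colorable, and its vertices can be ordered so that each has at most $2r-1$ earlier neighbors. The constraint graph has arboricity at most $k+1$ for $k$-NN data, and at most $\lceil\sqrt m\rceil$ for $m$ samples.*

Both theorems follow from one statement about graphs.

**Theorem 4.** *Let $G=(V,E)$ have $n$ vertices and arboricity at most $r$, where $r\ge 1$, and fix a linear order on $E$. If $\dim X\ge Cr^7\log^2(2r)\log n$, there is a map $F\colon V\to X$ such that:*

*(a) the lengths of the edges strictly increase along the given order;*

*(b) the distance between any two distinct non-adjacent vertices exceeds the length of every edge.*

For Theorem 1, order the edges by $\delta$, breaking ties between disjoint edges arbitrarily. By (a), each item ranks its neighbors in $G$ correctly, and by (b) all other items come after them. For Theorem 2, use an order that agrees with the samples. At most $3m$ items occur in samples, so Fact 3 gives the bound in terms of $m$.

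To prove Theorem 4, we place the vertices one at a time in a convex body $A$. Many tuples in $A$ should have diameter at most $1$, so that a new vertex has room near its earlier neighbors. On the other hand, $A$ should be *spread*: random points from two large convex subsets should rarely be close. Then the ball around each earlier vertex cuts away most of the available room. We show that this lets us prescribe the distances to the neighbors while avoiding the non-neighbors.

We choose $A$ to nearly maximize its log-volume minus a penalty for having few tuples of diameter at most $1$. If $A$ were not spread, taking midpoints would produce many much longer tuples of diameter at most $1$. Viewing these tuples up to translation gains entropy, which would yield a body with a better score.

### 1.2 Previous Work

Bilu and Linial [BL05] studied maps that preserve the order of all distances, with upper bounds for $\ell_p$ and a logarithmic lower bound for arbitrary norms. Euclidean lower bounds for triplets appear in [CI24, ACL26]. The use of arboricity and of a vertex-by-vertex construction for our two problems is from [ACFY24], the closest earlier work. Conclusion (b) alone represents $G$ as an intersection graph of equal balls. In $\ell_2$, Frankl and Maehara [FM88] achieved this in dimension $O(\Delta^2\log n)$ for maximum degree $\Delta$.

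For general norms, prescribing distances has been studied mainly for equilateral and nearly equilateral sets [Bra99, Dek00, SV08]. These works pass to a subspace close to $\ell_2$ or $\ell_\infty$. The Alon–Milman theorem [AM83] guarantees such a subspace of dimension only $e^{\Omega(\sqrt{\log d})}$ in a $d$-dimensional space, so the resulting bounds are quasi-polynomial at best. We know of no published bound polynomial in $k$ and $\log n$ for general norms.

Several of our tools are borrowed. Lemma 7 is a form of dependent random choice [KS03, FS11], and its combination with random greedy embedding follows the strategy of Lee [Lee17]. We use Knothe's maps [Kno57] and the entropy form of the sharp Young inequality [Bec75, BL76, CC09]. Conditioning on some variables to decorrelate the rest, as in Lemma 11, is also a standard device; see e.g. [RT12].

## 2 Finding a Spread Body

Identify $X$ with $\mathbb R^d$ and let $B$ be its unit ball. Write $|\cdot|$ for volume and $h$ for differential entropy. A *convex body* is a compact convex set with nonempty interior. For a finite collection $Y$ of points, put
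$$\Gamma_t(Y)=\bigcap_{y\in Y}(y+tB),\qquad \Gamma_t(\emptyset)=\mathbb R^d.$$
Standard facts are collected in Appendix A.

**Choice of parameters** We may assume $r\le n$. By passing to a subspace, we may also assume $d=\lceil Cr^7\log^2(2r)\log n\rceil$. Set
$$q=2r,\qquad w=4q^2,\qquad \rho=1+\frac1d,\qquad \varepsilon=\frac1{6n^2d^2},\qquad c=5q\log(nd).$$
Let $J$ be the least positive integer with $e^{-J/(12q)}\le 1/(10(1+Jw))$, and let $N=1+Jw$. Then $J=O(q\log q)$ and $N=O(q^3\log q)$. Since $\log(nd)=O(\log C\cdot\log n)$, a sufficiently large $C$ ensures
$$d>400cN^2. \tag{1}$$
As $d\ge12$ and $N>4q^2\ge16$, we also have
$$e^c\ge 8n(2/\varepsilon)^q,\qquad \xi:=12q\bigl(2+\log(d+1)\bigr)\le cN-1. \tag{2}$$

An *$M$-clique* is an $M$-tuple of points with pairwise distances at most $1$. For a convex body $A$, the $M$-cliques in $A^M$ form a convex body $\mathrm{Cl}_M(A)$. Define
$$\tau_M(A)=M\log|A|-\log|\mathrm{Cl}_M(A)|\ge0 .$$
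Thus $M$ independent uniform points of $A$ form a clique with probability $e^{-\tau_M(A)}$.

**Definition 5 (Spread body).** *A convex body $A$ is $K$-spread if the following holds for all convex bodies $D_1,D_2\subseteq A$ of volume at least $e^{-K}|A|$. Independent uniform points of $D_1$ and $D_2$ are within distance $\rho$ with probability less than $e^{-c}$.*

The goal of this section is the following.

**Proposition 6.** *There is a convex body $A$ that is $K$-spread for $K=\tau_w(A)/q+4cq$.*

### 2.1 From Close Pairs to Cliques

We start with a lemma that is used again in Section 3. Let $D_1,\dots,D_p$ be convex bodies with uniform probability measures $\mu_1,\dots,\mu_p$, and fix a radius $t$. Draw independent tuples $T_i\sim\mu_i^{\otimes s}$. Call $T=(T_1,\dots,T_p)$ *complete* if any two points from different tuples are within distance $t$. Let $Z$ be the probability of this event, and let $Z_{-i}$ be the corresponding probability with $T_i$ omitted. Put
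$$A_i=D_i\cap\Gamma_t\Bigl(\bigcup_{j\ne i}T_j\Bigr).$$

**Lemma 7.** *Suppose $Z>0$ and $Z\ge\zeta Z_{-i}$, where $\zeta>0$. Fix $\theta>0$ and indices $j_1,\dots,j_\ell\ne i$, where $\ell\ge0$ and repetitions are allowed. Let*
$$\mathcal B=\{Y\in A_{j_1}\times\dots\times A_{j_\ell}:\ \mu_i(A_i\cap\Gamma_t(Y))<\theta\}.$$
*Then* $\mathbb E\bigl[(\mu_{j_1}\otimes\dots\otimes\mu_{j_\ell})(\mathcal B)\mid T\text{ complete}\bigr]\le\theta^s/\zeta$.

*Proof.* Draw $Y$ from the product measure, independently of an unconditioned $T$. The expectation equals $Z^{-1}\,\mathbb P[T\text{ complete},\,Y\in\mathcal B]$. This event implies three things:

- $T$ with $T_i$ omitted is complete;
- $\mu_i(A_i\cap\Gamma_t(Y))<\theta$;
- all $s$ points of $T_i$ lie in $A_i\cap\Gamma_t(Y)$, because $A_j\subseteq\Gamma_t(T_i)$ for $j\ne i$.

Neither the first two conditions nor the set $A_i\cap\Gamma_t(Y)$ involves $T_i$. Hence the event has probability at most $Z_{-i}\theta^s$. □

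**Lemma 8.** *If $A$ is not $K$-spread, then $\tau_M(A)\le M(K+6cM)$ for every $M\ge2$.*

*Proof.* Let $D_1,D_2$ violate Definition 5. Use the setting of Lemma 7 with $p=2$, $t=\rho$, $s=2M$ and $\theta=e^{-5cM}$. Two applications of Jensen's inequality give
$$Z=\mathbb E_{T_1}\bigl[\mu_2(\Gamma_\rho(T_1))^s\bigr]\ge\Bigl(\mathbb E_{y\sim\mu_2}\bigl[\mu_1(y+\rho B)^s\bigr]\Bigr)^s\ge e^{-cs^2}.$$
So we can take $\zeta=e^{-4cM^2}$.

Sample $T$ conditioned on being complete. For $j=1,\dots,M$, choose points $a_j,b_j$ as follows. Let
$$S_1=A_1\cap\Gamma_\rho(b_1,\dots,b_{j-1}),\qquad S_2=A_2\cap\Gamma_\rho(a_1,\dots,a_{j-1}).$$
Stop if $\mu_1(S_1)<\theta$ or $\mu_2(S_2)<\theta$. Otherwise, use Fact 13 to couple a uniform $a_j\in S_1$ with a uniform $b_j\in S_2$ so that $x_j=(a_j+b_j)/2$ has density at most
$$(|S_1||S_2|)^{-1/2}\le(\theta e^{-K}|A|)^{-1}. \tag{3}$$

Given the past, the law of $a_j$ is at most $\theta^{-1}\mu_1$ restricted to $A_1$, and similarly for $b_j$. The stopping condition for $S_1$ involves only the $b$'s, and that for $S_2$ only the $a$'s. By Fact 16 and Lemma 7, the process stops with probability at most
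$$2M\theta^{-M}\theta^{2M}/\zeta=2Me^{-cM^2}<1/2 .$$

If it does not stop, all $x_j$ lie in $A$, and for $i\ne j$,
$$\|x_i-x_j\|\le\tfrac12\|a_i-b_j\|+\tfrac12\|b_i-a_j\|\le\rho .$$
By (3) and Fact 16, the tuples in $A^M$ of diameter at most $\rho$ have volume at least $\frac12(\theta e^{-K}|A|)^M$. Contracting by $1/\rho$ towards a point of $A$ maps them into $\mathrm{Cl}_M(A)$ and divides their volume by $\rho^{dM}\le e^M$. Therefore
$$\tau_M(A)\le M(K+5cM+1)+\log2\le M(K+6cM).\qquad\square$$

### 2.2 The Entropy of a Random Clique

Fix a convex body $A$, and let $x=(x_1,\dots,x_{2N})$ be uniform in $\mathrm{Cl}_{2N}(A)$. Define
$$H_1=0,\qquad H_j=h(x_2-x_1,\dots,x_j-x_1),\qquad \eta_j=H_{j+1}-H_j .$$
So $\eta_j$ is the entropy of $x_{j+1}-x_1$ given the earlier differences. The points are exchangeable and conditioning does not increase entropy, which gives
$$\log|B|\ge\eta_1\ge\eta_2\ge\dots\ge\eta_{2N-1}.$$
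All marginal and conditional densities below are log-concave with bounded support, so their entropies are finite.

We bound $\eta_N$ from both sides. In the lower bound, the term $d/(5N)$ is the gain from forgetting the location of the clique.

**Lemma 9.** $\displaystyle \eta_N\ge\log|A|-\frac{3\tau_{2N}(A)}{2N}+\frac d{5N}$.

*Proof.* Let $u=x_1$ and $u'=x_{N+1}$. Let $R=(x_j-u)_{2\le j\le N}$ and $R'=(x_{N+j}-u')_{2\le j\le N}$. Apply Fact 14 conditionally on $(R,R')$ and average:
$$\tfrac32h(u,u'\mid R,R')+\tfrac d5\le h(u\mid R,R')+h(u'\mid R,R')+h(u-u'\mid R,R').$$
Volume-preserving linear changes of variables give
$$h(u,u'\mid R,R')=h(x)-h(R,R'),\qquad h(u-u'\mid R,R')=H_{2N}-h(R,R').$$
Moreover,
$$h(u\mid R,R')\le h(u\mid R)=h(x_1,\dots,x_N)-H_N\le N\log|A|-H_N,$$
and the same holds for $u'$. Substituting, we get
$$H_{2N}\ge\tfrac32h(x)-\tfrac12h(R,R')-2N\log|A|+2H_N+\tfrac d5 .$$
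Now $h(R,R')\le2H_N$ and $h(x)=2N\log|A|-\tau_{2N}(A)$. Hence
$$N\eta_N\ge H_{2N}-H_N\ge N\log|A|-\tfrac32\tau_{2N}(A)+\tfrac d5.\qquad\square$$

For the upper bound, define the *score* of a convex body $W$ as
$$\Psi(W)=\log|W|-\frac3q\tau_w(W)=\frac3q\log|\mathrm{Cl}_w(W)|-(12q-1)\log|W|.$$
Let $\Psi^*$ be the supremum of all scores. Since $|\mathrm{Cl}_w(W)|\le|W||B|^{w-1}$, we have $\tau_w(W)\ge(w-1)\max\{0,\log(|W|/|B|)\}$, and so $\Psi(W)\le\log|B|$. Also $\tau_w(B/2)=0$. Thus
$$\log|B|-d\log2\le\Psi^*\le\log|B|. \tag{4}$$

The next lemma turns a random clique into a convex body.

**Lemma 10.** *Let $y=(y_1,\dots,y_w)$ be a random $w$-clique of finite entropy. Suppose all $y_j$ have the same log-concave density $f$, with bounded support. Then*
$$\Psi^*+\xi\ge h(y_1)-\frac3q\bigl(w\,h(y_1)-h(y)\bigr).$$

*Proof.* Take $f$ upper semicontinuous, and let $U=\log(\max f/f)$. This function is nonnegative and convex, and $W_t=\{U\le t\}$ is a convex body for each $t>0$. Since $f$ integrates to one, $|W_t|\le e^t/\max f$.

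Let $I_j=1+\lfloor U(y_j)\rfloor$, so that $y_j\in W_{I_j}$. Let $t=\mathbb E I_j$, which does not depend on $j$. By Fact 15,
$$1\le t\le1+h(y_1)+\log\max f\le d+1 .$$
Consequently $\log|W_t|\le h(y_1)+1$, and each $I_j$ has Shannon entropy at most $1+\log(d+1)$.

Let $\Lambda(t_1,\dots,t_w)$ be the log-volume of the set of cliques in $W_{t_1}\times\dots\times W_{t_w}$. The constraints defining this set are jointly convex in the points and the $t_j$. By the Brunn–Minkowski inequality, $\Lambda$ is concave. Conditioning on $(I_1,\dots,I_w)$ and applying Jensen's inequality, we obtain
$$h(y)-w(1+\log(d+1))\le\mathbb E\,\Lambda(I_1,\dots,I_w)\le\Lambda(t,\dots,t)=\log|\mathrm{Cl}_w(W_t)| .$$
Therefore
$$\Psi^*\ge\Psi(W_t)\ge\tfrac3qh(y)-12q(1+\log(d+1))-(12q-1)(h(y_1)+1).$$
The claim follows because $3w/q=12q$. □

**Lemma 11.** $\displaystyle\eta_N\le\Psi^*+\xi+\frac d{10N}$.

*Proof.* Fix $1\le j\le N-w$ and condition on $x_2-x_1,\dots,x_j-x_1$. The points $y_i=x_{j+i}-x_1$, for $1\le i\le w$, form an exchangeable clique with a log-concave density. Apply Lemma 10 and average over the conditioning:
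$$\Psi^*+\xi\ge\eta_j-\frac3q\sum_{i=0}^{w-1}(\eta_j-\eta_{j+i})\ge\eta_j-12q(\eta_j-\eta_{j+w}).$$
With $g_j=\eta_j-\Psi^*-\xi$, this says $g_{j+w}\le(1-\frac1{12q})g_j$. By (4), $g_1\le d$. Iterating $J$ times gives $g_N\le de^{-J/(12q)}\le d/(10N)$. □

*Proof of Proposition 6.* Choose $A$ with $\Psi(A)\ge\Psi^*-1$, and let $K=\tau_w(A)/q+4cq$. Suppose $A$ is not $K$-spread. Lemma 8 gives $\tau_{2N}(A)\le2N(K+12cN)$. By Lemma 9,
$$\eta_N\ge\log|A|-3K-36cN+\frac d{5N}=\Psi(A)-12cq-36cN+\frac d{5N}.$$
Comparing with Lemma 11, and using (2) and $N\ge4q$, we get
$$\frac d{10N}\le1+\xi+12cq+36cN\le40cN .$$
This contradicts (1). □

## 3 Embedding the Constraint Graph

In Section 3.1 we show how to place one vertex at nearly prescribed distances from its earlier neighbors. In Section 3.2 we place all vertices and keep the non-neighbors apart.

### 3.1 Prescribing the Distances to the Neighbors

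**Lemma 12.** *Let $W$ be a convex body of diameter at most $2$. Let $Y=(y_1,\dots,y_\ell)$, with $\ell\le q$, satisfy $W\cap\Gamma_1(Y)\ne\emptyset$. Put $P^+=W\cap\Gamma_\rho(Y)$, and suppose that*
$$|P^+|\le e^{-c}\,|W\cap\Gamma_\rho(Y\setminus y_j)|\quad\text{for every }j .$$
*Then for any $a_1,\dots,a_\ell\in[\rho-\frac1{2d^2},\,\rho-\varepsilon]$, the set*
$$S=\{x\in W:\ \bigl|\|x-y_j\|-a_j\bigr|\le\varepsilon\text{ for all }j\}\subseteq P^+$$
*has volume at least $\frac14(\varepsilon/2)^q|P^+|$.*

*Proof.* The case $\ell=0$ is trivial, so let $\ell\ge1$. Let $P_0=W\cap\bigcap_j(y_j+a_jB)$, and let $P_j$ be the same intersection with the $j$-th ball omitted.

Contract by the factor $1-\frac1{2d}$ towards a point of $W\cap\Gamma_1(Y)$. For each subcollection $Y'$ of $Y$, this maps $W\cap\Gamma_\rho(Y')$ into $W\cap\Gamma_{\rho-1/(2d^2)}(Y')$. It multiplies volumes by at least $1/2$. Thus
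$$|P_0|\ge\tfrac12|P^+|>0,\qquad |P_j|\ge\tfrac12e^c|P^+|\quad(j\ge1).$$

Let $z_0,\dots,z_\ell$ be uniform points of $P_0,\dots,P_\ell$, coupled by Fact 13. Let $\Delta$ be the simplex of probability vectors $(\lambda_0,\dots,\lambda_\ell)$, let $\Delta'$ be its face $\lambda_0=0$, and write $z_\lambda=\sum_j\lambda_jz_j\in W$. The density bound in Fact 13 gives
$$\mathbb P[z_\lambda\in P^+]\le2e^{-c}\quad(\lambda\in\Delta'),\qquad \mathbb P[z_\lambda\in S]\le|S|/|P_0|\quad(\lambda\in\Delta). \tag{5}$$

Call the outcome *blocked* if $z_{\lambda^*}\in P_0$ for some $\lambda^*\in\Delta'$. Since $W$ has diameter at most $2$, every $\lambda\in(1-\frac\varepsilon2)\lambda^*+\frac\varepsilon2\Delta'$ then satisfies $\|z_\lambda-z_{\lambda^*}\|\le\varepsilon$, and hence $z_\lambda\in P^+$. These $\lambda$ make up a fraction $(\varepsilon/2)^{\ell-1}$ of $\Delta'$. Averaging (5) over $\Delta'$ and using (2), we get
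$$\mathbb P[\text{blocked}]\le2e^{-c}(2/\varepsilon)^{\ell-1}\le1/2 .$$

Suppose the outcome is not blocked. Then $\mathrm{conv}(z_1,\dots,z_\ell)$ is disjoint from $P_0$, so some linear functional $\varphi$ has $\varphi(z_j)>\max_{P_0}\varphi$ for all $j\ge1$. Let $z_{\lambda^*}$ maximize $\varphi$ over $P_0\cap\mathrm{conv}(z_0,\dots,z_\ell)$, which contains $z_0$. If $\|z_{\lambda^*}-y_j\|<a_j$, a short step towards $z_j$ stays in this set and increases $\varphi$. Therefore
$$\|z_{\lambda^*}-y_j\|=a_j\quad\text{for all }j.$$
It follows that $z_\lambda\in S$ for all $\lambda\in(1-\frac\varepsilon2)\lambda^*+\frac\varepsilon2\Delta$, a fraction $(\varepsilon/2)^\ell$ of $\Delta$. Averaging (5) over $\Delta$ gives
$$|S|\ge\tfrac12(\varepsilon/2)^\ell|P_0|\ge\tfrac14(\varepsilon/2)^q|P^+|.\qquad\square$$

### 3.2 The Full Embedding

Take $A$ and $K$ from Proposition 6. Let $\mu$ be the uniform probability measure on $A$, and set
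$$\tau=\tau_w(A),\qquad \theta=e^{-\tau/q^2-2c}\ge e^{-K}.$$

**Choosing a region for each color** Use the setting of Lemma 7 with all $D_i=A$, $t=1$ and $s=2q$. Let $Z^{(p)}$ be the probability that $p$ tuples form a complete family. Since $2qs=w$, we have $Z^{(2q)}\ge e^{-\tau}$, while $Z^{(q)}\le1$. So some $p$ with $q<p\le2q$ satisfies $Z^{(p)}\ge e^{-\tau/q}Z^{(p-1)}$.

Fix this $p$ and sample $T$ conditioned on being complete. Lemma 7 applies to the regions $A_1,\dots,A_p$ with $\zeta=e^{-\tau/q}$. Each region lies in a ball of radius $1$, so it has diameter at most $2$.

**Placing the vertices** By Fact 3, color $G$ properly with colors $1,\dots,q$, and order the vertices so that each has at most $q-1$ earlier neighbors. Give the $j$-th largest edge $e$ in the prescribed order the target length $a_e=\rho-3j\varepsilon$. As $j\le n^2$, all targets lie in the interval allowed by Lemma 12.

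Process the vertices in order. Let $v$ have color $i$, and let $Y$ list the images of its earlier neighbors. For an earlier vertex $u$, let $Y_u$ be $Y$ without the entry of $u$, so $Y_u=Y$ if $u$ is not a neighbor. Write $P_u=A_i\cap\Gamma_\rho(Y_u)$. The process *fails* at $v$ if either of the following holds.

- **(F1)** $\mu(A_i\cap\Gamma_1(Y))<\theta$.
- **(F2)** For some earlier $u$, we have $\mu(P_u)\ge\theta$ and $|P_u\cap(F(u)+\rho B)|\ge e^{-c}|P_u|$.

Suppose neither holds. Since (F1) is false, $\mu(P_u)\ge\theta$ for every $u$. Since (F2) is false for each earlier neighbor, Lemma 12 applies with $W=A_i$ and the target lengths. By (2), it gives a set $S\subseteq P^+=A_i\cap\Gamma_\rho(Y)$ with $|S|\ge2ne^{-c}|P^+|$.

For each earlier non-neighbor $u$, the ball $F(u)+\rho B$ covers less than an $e^{-c}$ fraction of $P_u=P^+$. Remove all these balls from $S$. The remaining set has volume at least $ne^{-c}|P^+|\ge e^{-c}\theta|A|$. Choose $F(v)$ uniformly from it. Given $T$ and the past, we therefore have
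$$\text{law of }F(v)\ \le\ (e^c/\theta)\,\mu|_{A_i}. \tag{6}$$

*Proof of Theorem 4.* Suppose the process never fails. Then each edge length is within $\varepsilon$ of its target, and distinct targets differ by at least $3\varepsilon$. This proves (a). Every edge is shorter than $\rho$ and every non-adjacent pair is farther apart than $\rho$, which proves (b). It remains to show that failure has probability less than one.

The earlier neighbors of $v$ have colors different from $i$. By (6), Fact 16 and Lemma 7, the probability of reaching $v$ and failing by (F1) is at most
$$(e^c/\theta)^q\,\theta^{2q}e^{\tau/q}=e^{-cq}.$$

For (F2), fix $u$, $T$ and a value of $Y_u$ with $\mu(P_u)\ge\theta$. The set
$$D=\{x\in A:\ |P_u\cap(x+\rho B)|\ge e^{-c}|P_u|\}$$
is compact, and it is convex by the Brunn–Minkowski inequality. If $\mu(D)\ge e^{-K}$, then $D$ and $P_u$ would contradict the fact that $A$ is $K$-spread. So $\mu(D)<e^{-K}$. By Fubini's theorem, the tuples $(Y_u,F(u))$ that satisfy (F2) have product measure at most $e^{-K}$. They involve at most $q$ distinct vertices. By (6) and Fact 16, the probability of reaching $v$ and failing by (F2) for this $u$ is at most
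$$(e^c/\theta)^qe^{-K}=e^{\tau/q+3cq-K}=e^{-cq}.$$

There are at most $n^2$ events of these two kinds. Since $q\ge2$ and $e^c\ge8n$, their total probability is at most $n^2e^{-cq}\le1/64$. □

## 4 Conclusion

Sparse comparison data has a low-dimensional representation in every normed space. For $k$-NN, the logarithmic dependence on $n$ is optimal. Some polynomial dependence on $k$ is also needed, since $\ell_2$ requires dimension $\Omega(k)$ [CI24], but we do not expect the exponent $7$ to be tight. Our proof does not give an efficient way to find the spread body. It remains open whether the embedding can be computed in polynomial time from an oracle for the norm.

## A Preliminaries

We use the Brunn–Minkowski inequality in the form that the volume of parallel sections of a convex set is log-concave. We also use Prékopa's theorem that marginals of log-concave densities are log-concave.

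**Fact 13 (Knothe coupling [Kno57]).** *Uniform points $z_0,\dots,z_\ell$ of convex bodies $P_0,\dots,P_\ell\subset\mathbb R^d$ can be coupled so that, for every probability vector $\lambda$, the point $\sum_j\lambda_jz_j$ has density at most $\prod_j|P_j|^{-\lambda_j}$.*

*Proof.* Put $z_j=\Phi_j(z_0)$, where $\Phi_j$ is the Knothe map from the interior of $P_0$ to $P_j$. Its $i$-th coordinate depends only on the first $i$ variables and has a positive continuous derivative in the $i$-th. The product of these $d$ derivatives is $|P_j|/|P_0|$.

The map $\sum_j\lambda_j\Phi_j$ has the same triangular form, so it is injective. By the weighted AM–GM inequality, the product of its diagonal derivatives is at least $\prod_j|P_j|^{\lambda_j}/|P_0|$. Changing variables one coordinate at a time gives the bound. □

Knothe maps are built from conditional distribution functions, so they depend measurably on the points that define the bodies in Lemma 8.

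**Fact 14 (Sharp Young inequality, entropy form [Bec75, BL76, CC09]).** *Let $u,u'\in\mathbb R^d$ be random vectors with a joint density. If the entropies below are finite, then*
$$\tfrac32h(u,u')+\tfrac d5\le h(u)+h(u')+h(u-u').$$

*Proof.* Let $f_1,f_2,f_3$ be the densities of $u,u',u-u'$. The sharp Young inequality with all exponents $3/2$ states that
$$\iint\bigl(f_1(a)f_2(b)f_3(a-b)\bigr)^{2/3}\,da\,db\le(\sqrt3/2)^d.$$
By Jensen's inequality under the joint law, the logarithm of the integral is at least $h(u,u')-\frac23(h(u)+h(u')+h(u-u'))$. Finally, $\frac32\log(2/\sqrt3)>\frac15$. □

**Fact 15.** *A random vector in $\mathbb R^d$ with log-concave density $f$ has entropy at most $d-\log\max f$ [BM11]. A positive integer random variable with mean $t$ has Shannon entropy at most $1+\log t$, since the geometric law maximizes entropy for a given mean.*

**Fact 16.** *Consider a process that chooses points $x_1,x_2,\dots$ and may stop. Suppose that whenever $x_j$ is chosen, its conditional law given the past is at most a fixed measure $\nu_j$. For distinct $j_1,\dots,j_\ell$ and a measurable set $\mathcal B$, the probability that these points are all chosen and $(x_{j_1},\dots,x_{j_\ell})\in\mathcal B$ is at most $(\nu_{j_1}\otimes\dots\otimes\nu_{j_\ell})(\mathcal B)$.*

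*Proof.* We prove the corresponding bound for all nonnegative functions of the selected points, by induction on $\ell$. Condition on the history before the last selected index, and bound the law of that point by its $\nu_j$. Integrating leaves a nonnegative function of the other $\ell-1$ points. □

In both applications, Fact 16 is used conditionally on $T$.

## B Lower Bound

The following is a standard packing argument; compare [BL05].

**Proposition 17.** *For $k\ge1$ and $n\ge\max(3,k+1)$, there is a metric on $n$ items whose $k$-NN can be preserved in a $d$-dimensional normed space only if $d\ge\log_3(n-1)$.*

*Proof.* Fix an item $o$. Choose distinct distances, in $(1,1.1)$ for pairs containing $o$ and in $(1.9,2)$ for the other pairs. Then $o$ is the nearest neighbor of every other item.

Translate a $k$-NN preserving embedding so that $F(o)=0$. Let $a,b$ be the images of two other items, with $\|a\|\le\|b\|$. Then $\|b\|<\|a-b\|$, so $a\ne0$ and
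$$\Bigl\|a-\tfrac{\|a\|}{\|b\|}b\Bigr\|\ge\|a-b\|-(\|b\|-\|a\|)>\|a\|.$$
The $n-1$ normalized images are therefore more than $1$ apart. The balls of radius $1/2$ around them are disjoint and lie in $\frac32B$. Comparing volumes gives $n-1\le3^d$. □
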